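# DISCRETE EXTRAGRADIENT METHOD WITH A POINT-DEPENDENT METRIC FOR SADDLE-POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

We study the extragradient method for smooth convex–concave problems when each player's metric is a function of that player's current point. For Lipschitz Hessian metrics and explicitly restricted step and relaxation parameters, the iterates converge to a saddle point, if one exists. The matrices need not decrease, or have finite variation, along the trajectory. The constant in the restriction is sharp. On convex bodies, against an opponent with a nonconstant Lipschitz Hessian metric in dimension at least two, a Lipschitz metric gives convergence for all such problems, with suitable relaxation and all small steps, if and only if it is Hessian.

**Keywords:** saddle point, extragradient method, variable metric, Hessian metric.

## 1. Introduction

The extragradient method [1] finds saddle points of smooth convex–concave functions without any strong convexity. Its behavior depends on the metric in which the steps are taken, so it is natural to let the metric follow the iterates.

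Budak and Nichiporchuk [2] introduced a version with matrices $G(x_k)$, $G(y_k)$ and proved convergence when these matrices decrease from one iteration to the next. The general theory of variable-metric methods for monotone problems also allows increases with a finite sum [3–5], and recent work still relies on this assumption [6]. Both conditions concern the sequence of matrices. If the matrix is a prescribed function of the current point, they become assumptions about the unknown trajectory.

Point-dependent metrics are better understood in continuous time. Alvarez, Bolte, and Brahic [7] showed that a natural family of Lyapunov functions exists exactly when the metric is a Hessian. Mertikopoulos and Sandholm [8] studied the corresponding dynamics in games. In discrete time, the same geometry underlies the mirror-prox method [9], whose subproblems are no longer quadratic. These results do not say whether the method with quadratic subproblems converges. Nor does the absence of a particular Lyapunov function show that other metrics fail.

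We address both questions. Theorem 1 proves convergence for Hessian metrics and contains the theorem of [2] as the case of metrics that are constant in space. For small steps its restriction is $\lambda(1+\theta)<2$, where $\lambda$ is a relaxation parameter and $\theta$ is a growth exponent of the metric. The original method has $\lambda=1$ and is covered when $\theta<1$. On compact sets, relaxation covers every Lipschitz Hessian metric.

Theorem 2 shows that every Lipschitz non-Hessian metric on a convex body produces cycles in some strongly convex–concave quadratic game. It assumes that the opponent uses a nonconstant Lipschitz Hessian metric on a body of dimension at least two. Theorem 3 shows that the constant 2 cannot be increased.

## 2. Discrete Extragradient Method with a Point-Dependent Metric

Let $X\subseteq\mathbb R^{n_1}$ and $Y\subseteq\mathbb R^{n_2}$ be closed convex sets, and let $f$ be differentiable, convex in $x$, and concave in $y$. We seek $z_*=(x_*,y_*)$ in $Z=X\times Y$ such that

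$$f(x_*,y)\le f(x_*,y_*)\le f(x,y_*)\qquad\forall (x,y)\in Z. \tag{1}$$

Write $z=(x,y)$ and $F(z)=(f'_x(z),-f'_y(z))$. A point $z\in Z$ solves (1) exactly when $\langle F(z),u-z\rangle\ge0$ for all $u\in Z$. For $z$ and $u=(u_x,u_y)$ in $Z$, convexity and concavity give

$$\langle F(z),z-u\rangle\ge f(x,u_y)-f(u_x,y). \tag{2}$$

The right-hand side is nonnegative if $u$ is a saddle point.

For a symmetric positive definite matrix $G$, put $\|v\|_G^2=\langle Gv,v\rangle$, and let $P_Z^G$ be the projection onto $Z$ in this norm. It is nonexpansive in the same norm, and $p=P_Z^G(v)$ satisfies $\langle G(p-v),u-p\rangle\ge0$ for all $u\in Z$. A *metric field* is a continuous map whose values are symmetric positive definite matrices.

At iteration $k$ the players use metric fields $G_k^X$ on $X$ and $G_k^Y$ on $Y$. With $G_k(z)=\operatorname{diag}(G_k^X(x),G_k^Y(y))$ and $z_0\in Z$, the method is

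$$\bar z_k=P_Z^{G_k(z_k)}\big(z_k-\alpha_kG_k(z_k)^{-1}F(z_k)\big), \tag{3}$$

$$\tilde z_k=P_Z^{G_k(z_k)}\big(z_k-\alpha_kG_k(z_k)^{-1}F(\bar z_k)\big), \tag{4}$$

$$z_{k+1}=z_k+\lambda_k(\tilde z_k-z_k), \tag{5}$$

where $\alpha_k>0$ and $0<\lambda_k\le1$. The projections split into projections onto $X$ and $Y$. For $\lambda_k=1$ this is the method of [2]. Shortening the main step is a known device in the Euclidean setting; see, for example, [10].

We first put the classical one-step estimate in the form that we need.

**Lemma 1.** *Let $F$ be $L$-Lipschitz, $G\succeq mI$, and $q=\alpha L/m<1$. Let $\bar z,\tilde z$ be obtained from $z\in Z$ by (3), (4) with matrix $G$ and step $\alpha$. Then $d=\bar z-z$ and $s=\tilde z-z$ satisfy*

$$(1-q)\|d\|_G\le\|s\|_G\le(1+q)\|d\|_G,\qquad \|s\|\le\frac{2\alpha}{m}\|F(z)\|, \tag{6}$$

$$\langle Gs,z-u\rangle\le-\alpha\langle F(\bar z),\bar z-u\rangle-\frac{\|s\|_G^2}{1+q}\qquad\forall u\in Z. \tag{7}$$

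**Proof.** Nonexpansiveness gives

$$\|s-d\|_G\le\alpha\|F(z)-F(\bar z)\|_{G^{-1}}\le q\|d\|_G,\qquad \|d\|_G\le\alpha\|F(z)\|_{G^{-1}},$$

and (6) follows. Add the projection inequalities $\langle Gd+\alpha F(z),s-d\rangle\ge0$ and $\langle Gs+\alpha F(\bar z),u-\tilde z\rangle\ge0$. The result is

$$\langle Gs,z-u\rangle+\alpha\langle F(\bar z),\bar z-u\rangle\le-\|s\|_G^2+\langle Gd,s-d\rangle+\alpha\langle F(z)-F(\bar z),s-d\rangle .$$

The second term on the right equals $\frac12(\|s\|_G^2-\|d\|_G^2-\|s-d\|_G^2)$. The third is at most $\frac12(q^2\|d\|_G^2+\|s-d\|_G^2)$. Hence the right-hand side is at most $-\frac12\|s\|_G^2-\frac12(1-q^2)\|d\|_G^2$, and (6) yields (7). Q.E.D.

A metric field $G$ on a convex set is *Hessian* if $G=h''$ for some function $h$. Derivatives are understood relative to the set: along each segment $z_t=z+ts$ in it, $\frac d{dt}h(z_t)=\langle h'(z_t),s\rangle$ and $\frac d{dt}h'(z_t)=G(z_t)s$. Constant fields and fields $\operatorname{diag}(g_1(x_1),\dots,g_n(x_n))$ are Hessian. So is $G_k$ when both of its blocks are. The associated Bregman distance is

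$$V(u,z)=h(u)-h(z)-\langle h'(z),u-z\rangle=\int_0^1t\,\|z-u\|^2_{G(u+t(z-u))}\,dt. \tag{8}$$

Its derivative in $z$ along $s$ is $\langle G(z)s,z-u\rangle$, which is the left-hand side of (7). This is the identity used in [7, 8].

A finite step also produces a remainder of the same order as the last term of (7). To control it, we say that $G$ has *growth exponent* $\theta\ge0$ at a point $u$ of a convex set $\Omega$ if

$$G(u+t(z-u))\succeq t^\theta G(z)\qquad\forall z\in\Omega,\quad 0<t\le1. \tag{9}$$

The next lemma shows that $V(u,\cdot)$ is then smooth relative to $h$, in the sense of [11].

**Lemma 2.** *If a Hessian field satisfies (9), then for all $z,z'\in\Omega$,*

$$V(u,z')\le V(u,z)+\langle G(z)(z'-z),z-u\rangle+(1+\theta)V(z',z). \tag{10}$$

**Proof.** By (9), the function $z\mapsto t^{-2-\theta}h(u+t(z-u))-h(z)$ is convex on $\Omega$ for $0<t<1$. Divide it by $1-t$ and let $t\to1$. The limit

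$$(2+\theta)h(z)-\langle h'(z),z-u\rangle=(1+\theta)h(z)-V(u,z)+h(u)$$

is convex as well. Its tangent inequality at $z$, evaluated at $z'$, is (10). Q.E.D.

Let $V_k$ denote the distance (8) for the field $G_k$.

**Theorem 1.** *Suppose that:*

1. *The sets $X,Y$ are closed and convex, $f$ is convex–concave, and problem (1) has a solution $z_*$.*

2. *The map $F$ is Lipschitz on $Z$ with constant $L>0$.*

3. *The fields $G_k$ are Hessian, and there are $m>0$ and $\eta_k\ge0$ such that*
$$G_k(z)\succeq mI,\qquad G_{k+1}(z)\preceq(1+\eta_k)G_k(z)\quad\forall z\in Z,\qquad \Pi=\prod_{k\ge0}(1+\eta_k)<\infty .$$

4. *For some $R>0$ with $mR^2>2\Pi V_0(z_*,z_0)$, put $\Omega=\{z\in Z:\|z-z_*\|\le R\}$ and $B=\max_\Omega\|F\|$. There are $\theta,\Lambda\ge0$ such that every $G_k$ satisfies (9) at every saddle point $u\in\Omega$, and*
$$G_k(z')\preceq e^{\Lambda\|z'-z\|}G_k(z)\qquad\forall z,z'\in\Omega. \tag{11}$$

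5. *The series $\sum_k\lambda_k\alpha_k^2$ diverges, and for some $\varepsilon>0$ the numbers $q_k=\alpha_kL/m$ satisfy*
$$q_k\le1-\varepsilon,\qquad \lambda_k(1+\theta)(1+q_k)\,e^{2\lambda_k\alpha_k\Lambda B/m}\le2-\varepsilon. \tag{12}$$

*Then the sequence $z_k$ generated by (3)–(5) stays in $\Omega$ and converges to a saddle point.*

*Moreover, put $\Pi_k=\prod_{j<k}(1+\eta_j)$, and let $(\hat x_N,\hat y_N)$ be the average of $\bar z_0,\dots,\bar z_{N-1}$ with weights proportional to $\lambda_k\alpha_k/\Pi_k$. For every $u\in\Omega$ at which all the fields satisfy (9),*

$$f(\hat x_N,u_y)-f(u_x,\hat y_N)\le\frac{\Pi\,V_0(u,z_0)}{\sum_{k<N}\lambda_k\alpha_k}. \tag{13}$$

Condition 3 compares successive fields at the same point. For a fixed field it holds with $\eta_k=0$, however the matrices $G(z_k)$ change along the trajectory.

**Proof.** Put $d_k=\bar z_k-z_k$ and $s_k=\tilde z_k-z_k$, and write $\|\cdot\|_k$ for the norm of the matrix $G_k(z_k)$.

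Suppose that $z_k$ and $z_k+ts_k$ lie in $\Omega$, where $0\le t\le\lambda_k$. By (6), (8), and (11),

$$V_k(z_k+ts_k,z_k)\le\frac{t^2}{2}\,e^{2\lambda_k\alpha_k\Lambda B/m}\|s_k\|_k^2 .$$

Insert this bound and (7) into (10). By (12), the coefficient of $\|s_k\|_k^2$ is at most $-t\varepsilon/(2+2q_k)\le-t\varepsilon/4$. Thus, for every $u\in\Omega$ at which (9) holds,

$$V_k(u,z_k+ts_k)\le V_k(u,z_k)-t\alpha_k\langle F(\bar z_k),\bar z_k-u\rangle-\frac{t\varepsilon}{4}\|s_k\|_k^2. \tag{14}$$

We show by induction that $V_k(z_*,z_k)\le\Pi_kV_0(z_*,z_0)$. Since $V_k(u,z)\ge\frac m2\|z-u\|^2$, this bound implies $\|z_k-z_*\|<R$. Let $t$ be the largest number in $[0,\lambda_k]$ with $z_k+ts_k\in\Omega$. By (2) and (14),

$$V_k(z_*,z_k+ts_k)\le\Pi_kV_0(z_*,z_0),$$

so $\|z_k+ts_k-z_*\|<R$. The segment $[z_k,\tilde z_k]$ lies in $Z$, so maximality forces $t=\lambda_k$. Condition 3 and (8) give $V_{k+1}\le(1+\eta_k)V_k$, which completes the induction.

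We may therefore take $t=\lambda_k$ in (14) for all $k$, and obtain

$$\frac{V_{k+1}(u,z_{k+1})}{\Pi_{k+1}}\le\frac{V_k(u,z_k)}{\Pi_k}-\frac{\lambda_k\alpha_k}{\Pi_k}\langle F(\bar z_k),\bar z_k-u\rangle-\frac{\varepsilon\lambda_k}{4\Pi_k}\|s_k\|_k^2. \tag{15}$$

Summing (15) and applying (2) and Jensen's inequality proves (13).

The rest is a Fejér-type argument, as in [4, 12]. For $u=z_*$, summation gives $\sum\lambda_k\|s_k\|_k^2<\infty$. By (6), $\|s_k\|_k\ge\varepsilon\sqrt m\,\|d_k\|$, and hence

$$\sum_k\lambda_k\alpha_k^2\,\|d_k/\alpha_k\|^2<\infty .$$

Since $\sum\lambda_k\alpha_k^2=\infty$ and $\Omega$ is compact, there is a subsequence along which $d_k/\alpha_k\to0$ and $z_k\to z'\in\Omega$. The steps are bounded, so $\bar z_k\to z'$ along it too. The fields $G_k\preceq\Pi G_0$ are uniformly bounded on $\Omega$. We can thus pass to the limit in the projection inequality

$$\langle G_k(z_k)d_k/\alpha_k+F(z_k),\,u-\bar z_k\rangle\ge0\qquad\forall u\in Z,$$

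and find that $z'$ is a saddle point.

By (15) with $u=z'$, the sequence $V_k(z',z_k)/\Pi_k$ is nonincreasing. By (8), it tends to zero along the subsequence. Hence it tends to zero, and $z_k\to z'$. Q.E.D.

To recover the theorem of [2], regard the matrices used there at iteration $k$ as constant fields. Then $\theta=\Lambda=\eta_k=0$ and $\lambda_k=1$, and (12) reduces to Korpelevich's restriction $\alpha_kL/m\le1-\varepsilon$. In the notation of [2], we can take $m=\min(m_1,m_2)$ and $L=2\max(L_1,L_2)$, so the steps allowed there satisfy $\alpha_kL/m<1/2$.

The existence of a solution and a lower restriction on the steps are not stated in [2], but its proof needs both. Our divergence condition cannot be weakened. For $f=xy$ on $\mathbb R^2$, $G=I$, and $\alpha_k\le1-\varepsilon$, one has $\|z_{k+1}\|\ge(1-\lambda_k\alpha_k^2)\|z_k\|$. If $\sum\lambda_k\alpha_k^2<\infty$ and $z_0\ne0$, the iterates stay away from the solution.

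On compact sets the hypotheses can be checked without knowing the solution. Call a field *concave* if $G(tz+(1-t)u)\succeq tG(z)+(1-t)G(u)$ for $0\le t\le1$.

**Corollary.** *Let conditions 1 and 2 hold with $X,Y$ compact. Let $G_k=G$ be a Lipschitz Hessian field with $mI\preceq G\preceq MI$, and let $\alpha_k=\alpha$, $\lambda_k=\lambda$. In each of the following cases, the iterates converge to a saddle point from every initial point, and the duality gap at $(\hat x_N,\hat y_N)$ is $O(1/N)$:*

1. *$\alpha<m/L$ and $\lambda\le\bar\lambda$, where $\bar\lambda>0$ does not depend on $\alpha$ or $z_0$;*
2. *$G$ is concave, $\lambda=1$, and $\alpha\le\bar\alpha$, where $\bar\alpha>0$ does not depend on $z_0$.*

**Proof.** Take $R$ so large that $\Omega=Z$. Inequality (11) holds with $\Lambda=\operatorname{Lip}(G)/m$. Since $e^{t-1}\ge t$, it implies (9) at every $u\in Z$ with $\theta=\Lambda\operatorname{diam}Z$. So (12) holds for small $\lambda$, uniformly in $\alpha<m/L$ apart from the value of $\varepsilon$.

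If $G$ is concave, put $\theta=1-m/M$. Then $G(u)\succeq(1-\theta)G(z)$, and

$$G(u+t(z-u))\succeq(\theta t+1-\theta)G(z)\succeq t^\theta G(z).$$

Since $\theta<1$, (12) holds with $\lambda=1$ for small $\alpha$. Q.E.D.

Case 2 concerns the unchanged method of [2] and puts no restriction on $M/m$. It includes all positive definite Hessians of cubic polynomials.

The summability assumption of [3–6] can actually fail on trajectories covered by Theorem 1. Take

$$X=Y=[-1,1],\qquad f=xy,\qquad G(z)=\operatorname{diag}(1+x/2,\ 1+y/2),\qquad \lambda_k=1,\qquad\alpha_k=\frac{c}{\sqrt{k+1}},$$

with $c>0$ and $z_0\ne0$ small. The field is concave and Hessian, so the iterates stay near zero and converge to it. The projections are inactive. Since $\langle F(z),z\rangle=0$, we have

$$\langle G(z_k)s_k,z_k\rangle=-\alpha_k\langle F(d_k),z_k\rangle=O(\alpha_k^2\|z_k\|^2).$$

Taylor's formula gives $V(0,z_{k+1})\ge(1-C\alpha_k^2)V(0,z_k)$, with $C$ independent of $c$. Hence $\|z_k\|\ge c_1k^{-Cc^2}$ and $\|z_{k+1}-z_k\|\ge c_2k^{-1/2-Cc^2}$ for some $c_1,c_2>0$. When $Cc^2\le1/2$, some diagonal entry of $G(z_k)$ has infinite variation. As this entry is bounded, its increases have an infinite sum.

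## 3. Necessity of the Convergence Conditions

In this section the fields and the parameters $\alpha,\lambda$ do not depend on $k$.

**Theorem 2.** *Let $X,Y$ be compact convex sets with nonempty interiors, and let $n_2\ge2$. Let $G^X,G^Y$ be Lipschitz metric fields, with $G^Y$ Hessian and nonconstant. The following are equivalent:*

1. *The field $G^X$ is Hessian.*
2. *For every convex–concave $f$ with Lipschitz gradient, there are $\lambda\in(0,1]$ and $\bar\alpha>0$ such that, for all $\alpha\le\bar\alpha$ and $z_0\in Z$, every limit point of (3)–(5) is a saddle point.*

*If $G^X$ is not Hessian, there is a strongly convex–concave quadratic function $f$ with the following property. For every $\lambda\in(0,1]$, there are arbitrarily small $\alpha$ for which the method has a periodic trajectory starting at a point that is not a saddle point.*

The construction uses two oscillations with frequencies 1 and 2. A non-Hessian metric feeds them through their resonance, and this balances the damping caused by strong convexity. The mechanism is known as explosive instability in the theory of interacting waves [13]. Finding periodic orbits by averaging and a topological argument is also standard [14].

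**Proof.** The Corollary gives $1\Rightarrow2$. It remains to prove the last assertion.

*Choice of coordinates.* Each field is differentiable almost everywhere. At a point of differentiability of a field $G$, put

$$T(v_1;v_2,v_3)=\langle(\partial_{v_1}G)v_2,v_3\rangle .$$

This form is symmetric in its last two arguments. The field is Hessian if and only if $T$ is fully symmetric almost everywhere. Indeed, the pointwise derivatives of a Lipschitz field are its distributional derivatives. Necessity follows because these commute. Sufficiency follows from two applications of the Poincaré lemma in the convex interior, and extension to the boundary by continuity.

Choose an interior point $x^0$ where the form of $G^X$ is not symmetric. There are vectors with

$$T(v_1;v_1,v_2)\ne T(v_2;v_1,v_1). \tag{16}$$

Otherwise polarization would give $2T(v_2;v_1,v_3)=T(v_1;v_2,v_3)+T(v_3;v_1,v_2)$, and adding $T(v_2;v_1,v_3)$ to both sides would show that $T$ is symmetric. The difference of the two sides of (16) is linear in $v_2$ and vanishes for $v_2=v_1$. We may therefore take $v_1,v_2$ orthonormal for $G^X(x^0)$.

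Next choose an interior point $y^0$ where the form of $G^Y$ is symmetric and nonzero. The cubic $T(v;v,v)$ is odd and nonzero, so it is not constant on the unit sphere of $G^Y(y^0)$. This sphere is connected because $n_2\ge2$. Some tangential derivative is therefore nonzero, which gives an orthonormal pair with $T(v_1;v_1,v_2)\ne0$.

The method is invariant under affine changes of $x$ and $y$, with the fields transformed as quadratic forms. So we may assume that $x^0=0$, $y^0=0$, $G(0)=I$, and that the chosen pairs are the first two coordinate vectors. Put

$$a_X=\partial_1G^X_{12}(0),\qquad b_X=\partial_2G^X_{11}(0),$$

and define $a_Y,b_Y$ in the same way. Since $a_X\ne b_X$ and $a_Y=b_Y\ne0$,

$$a_Xb_Y-a_Yb_X\ne0. \tag{17}$$

*The game and its flow.* Let $z_\perp=(x_\perp,y_\perp)$ collect the coordinates with index greater than 2, if there are any. For $\mu>0$ put

$$f_\mu(x,y)=\sum_{j=1}^2 j\Big(x_jy_j+\frac\mu2(x_j^2-y_j^2)\Big)+\frac12\|x_\perp\|^2-\frac12\|y_\perp\|^2 .$$

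This function is strongly convex–concave, and its only saddle point is zero. Introduce complex coordinates $w_j=x_j+iy_j$ for $j=1,2$. Then $F(z)=-Jz+\mu Dz$, where

$$J(w_1,w_2,z_\perp)=(iw_1,2iw_2,-z_\perp),\qquad D(w_1,w_2,z_\perp)=(w_1,2w_2,0).$$

Consider the flow $\dot z=-G(z)^{-1}F(z)$ and replace $z$ by $\mu z$. Differentiability of $G$ at zero gives, uniformly on bounded sets,

$$\dot z=Jz-\mu\big(Dz+G'(0)[z]\,Jz\big)+o(\mu), \tag{18}$$

where $G'(0)[z]$ is the derivative of $G$ at zero along $z$.

Let $\xi=(A_1,A_2,\tau,p)$, with $A_1>0$, $A_2\in\mathbb C$, $\tau\in\mathbb R$, and $p\in\mathbb R^{n_1+n_2-4}$. Solve (18) from $z(0)=(A_1,A_2,\mu p)$ up to the time $t_\xi=2\pi(1+\mu\tau)$. Put $z^0(t)=(A_1e^{it},A_2e^{2it},0)$. Gronwall's inequality and variation of constants give, uniformly for $\xi$ in compact sets,

$$z(t_\xi)=e^{t_\xi J}z(0)-\mu\int_0^{2\pi}e^{(2\pi-t)J}\big(Dz^0+G'(0)[z^0]\,\dot z^0\big)\,dt+o(\mu). \tag{19}$$

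The $w_j$-component of the integral selects the Fourier coefficient at $e^{ijt}$. Along $z^0$ we have $x_j=\frac12(A_je^{ijt}+\bar A_je^{-ijt})$.

In the $x_1$-component of $G'(0)[z^0]\dot z^0$, only the terms $a_Xx_1\dot x_2+b_Xx_2\dot x_1$ contain $e^{it}$. In the $x_2$-component, only $a_Xx_1\dot x_1$ contains $e^{2it}$. The respective coefficients are

$$\frac i4(2a_X-b_X)\bar A_1A_2,\qquad \frac i4a_XA_1^2 .$$

For the $y$-components, replace $A_j$ by $-iA_j$. This gives

$$\frac i4(2a_Y-b_Y)\bar A_1A_2,\qquad -\frac i4a_YA_1^2 .$$

Now set

$$\zeta=1-i\tau,\qquad c_1=\frac{(2a_Y-b_Y)-i(2a_X-b_X)}4,\qquad c_2=-\frac{a_Y+ia_X}8 .$$

Since $A_1$ is real, (19) shows that $(z(t_\xi)-z(0))/\mu$ converges as $\mu\to0$, uniformly on compact sets, to

$$\Psi(\xi)=\Big(2\pi A_1(c_1A_2-\zeta),\ \ 4\pi(c_2A_1^2-\zeta A_2),\ \ (e^{-2\pi}-1)p+Q(A_1,A_2)\Big). \tag{20}$$

Here $Q$ is a real quadratic map whose form is not needed.

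*A nondegenerate zero.* By (17),

$$\operatorname{Im}(c_1c_2)=\frac{a_Xb_Y-a_Yb_X}{32}\ne0 .$$

Hence $c_1c_2=\sigma^2$ for some $\sigma$ with $\operatorname{Re}\sigma>0$. The map $\Psi$ vanishes at the point $\xi_0$ defined by

$$A_1=\frac1{\operatorname{Re}\sigma},\qquad\zeta=\sigma A_1,\qquad A_2=\frac\zeta{c_1},\qquad p=\frac{Q(A_1,A_2)}{1-e^{-2\pi}} .$$

The real derivative $S=\Psi'(\xi_0)$ is a square matrix, and we claim that it is invertible. For a vector in its kernel, the first component of (20) gives $c_1\,dA_2=d\zeta$. The second then gives $d\zeta=\sigma\,dA_1$. As $d\zeta$ is imaginary and $dA_1$ is real, $dA_1=0$. It follows that $d\tau=0$, $dA_2=0$, and $dp=0$.

Choose a closed ball $U\subset\{A_1>0\}$ with center $\xi_0$ and radius $\rho$ on which $\|S^{-1}\Psi(\xi)-(\xi-\xi_0)\|\le\rho/2$. Every continuous map $\widetilde\Psi$ satisfying

$$\|S^{-1}(\widetilde\Psi-\Psi)\|\le\rho/2\quad\text{on }U \tag{21}$$

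has a zero in $U$. Indeed, $\xi\mapsto\xi-S^{-1}\widetilde\Psi(\xi)$ maps $U$ into itself, and Brouwer's theorem applies.

*Passage to the discrete method.* Fix $\mu$ so small that $(z(t_\xi)-z(0))/\mu$ satisfies (21) with $\rho/4$ in place of $\rho/2$. We also require that the trajectories for $\xi\in U$, in the original scale, lie in a compact subset of the interior of $Z$. This fixes $f=f_\mu$.

Near that compact set, the projections are inactive for small $\alpha$, and

$$z_{k+1}=z_k-\lambda\alpha\,G(z_k)^{-1}F(z_k)+O(\lambda\alpha^2).$$

Take $\alpha=t_\xi/(\lambda K)$ and start the method at the initial point specified by $\xi$. The usual error estimate for Euler's scheme with a Lipschitz vector field shows that $z_K$ tends to the endpoint of the flow as $K\to\infty$, uniformly on $U$. For all large $K$, the continuous map $\widetilde\Psi(\xi)=(z_K-z_0)/\mu^2$, written in the original scale, therefore satisfies (21).

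Its zero gives $z_K=z_0$, and $z_0\ne0$ because $A_1>0$. The corresponding step $\alpha$ tends to zero as $K\to\infty$. Q.E.D.

After the choice of coordinates, the proof used the derivatives of the fields only through (17). This condition can also hold when both players use the same field. Take $\operatorname{diag}(1+\delta x_2,1)$ on $[-1,1]^2$, with $0<\delta<1$. The standard axes give $a_X=0$ and $b_X=\delta$, while axes rotated by $\pi/4$ give $a_Y\ne0$. Thus the Hessian assumption cannot be dropped even for a common affine field arbitrarily close to the identity. Theorem 2 does not classify the fields that work against a constant or one-dimensional opponent's metric.

We turn to the restriction (12), which for small steps becomes $\lambda(1+\theta)<2$.

**Theorem 3.** *Let $0<\lambda\le1$ and $\lambda(1+\theta)>2$. For $f=xy$ on $\mathbb R\times\mathbb R$, there is a smooth Hessian field satisfying conditions 3 and 4 of Theorem 1 with exponent $\theta$, and an initial point, such that for every sufficiently small $\alpha$ the iterates stay at a positive distance from the unique saddle point.*

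**Proof.** Let $g(t)=(\delta^2+t^2)^{\theta/2}$ with $\delta>0$, and put $G(z)=\operatorname{diag}(g(x),g(y))$. Then $g\ge\delta^\theta$, the derivative of $\ln g$ is bounded, and $g(tx)\ge t^\theta g(x)$ for $0<t\le1$. So conditions 3 and 4 hold. Put

$$E(z)=V(0,z)=\int_0^xtg(t)\,dt+\int_0^ytg(t)\,dt .$$

The method reads

$$\bar x=x-\frac{\alpha y}{g(x)},\qquad\bar y=y+\frac{\alpha x}{g(y)},\qquad x^+=x-\frac{\lambda\alpha\bar y}{g(x)},\qquad y^+=y+\frac{\lambda\alpha\bar x}{g(y)} .$$

Taylor's formula gives, uniformly on compact sets,

$$E(z^+)-E(z)=\lambda\alpha^2W(z)+O(\alpha^3), \tag{22}$$

where

$$W(z)=\varphi(x)\frac{y^2}{g(x)}+\varphi(y)\frac{x^2}{g(y)},\qquad \varphi(t)=\frac\lambda2\Big(1+\frac{\theta t^2}{\delta^2+t^2}\Big)-1 .$$

The flow $\dot x=-y/g(x)$, $\dot y=x/g(y)$ runs counterclockwise around each curve $E=c>0$, with a period $t(c)$ that is continuous in $c$. By Green's formula, the integral of $W$ over one period is

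$$I(c)=\oint\big(-\varphi(x)y\,dx+\varphi(y)x\,dy\big)=\iint_{E\le c}\big(\varphi(x)+\varphi(y)\big)\,dx\,dy .$$

As $\delta\to0$, dominated convergence shows that $I(1)$ tends to $\lambda(1+\theta)-2>0$ times the area of $\{|x|^{2+\theta}+|y|^{2+\theta}<2+\theta\}$. Fix $\delta$ with $I(1)>0$. Then fix $\rho>0$ such that $I>0$ on $[1,1+\rho]$.

Suppose that $c=E(z_k)\in[1,1+\rho]$, and let $K=\lceil t(c)/(\lambda\alpha)\rceil$. The next $K$ iterates follow the periodic orbit with error $O(\alpha)$. By (22), $E$ changes by $O(\alpha)$ during these steps, and

$$E(z_{k+K})-E(z_k)=\alpha I(c)+O(\alpha^2)>0$$

for small $\alpha$. All these estimates are uniform over the starting points considered.

Suppose instead that $E(z_k)>1+\rho$. Since $g\ge\delta^\theta$, we have $\|z_{k+1}-z_k\|\le C\alpha\|z_k\|$ on the whole plane. If $E(z_{k+1})<1$, both points would lie in a fixed bounded set and their values of $E$ would differ by $O(\alpha)$. For small $\alpha$ this is impossible, so $E(z_{k+1})\ge1$.

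Thus each iterate with $E\ge1$ is followed by a later one with $E\ge1$, and $E\ge1-O(\alpha)$ in between. If $E(z_0)\ge1$ and $\alpha$ is small enough, then $E(z_k)\ge1/2$ for all $k$. Q.E.D.

For the unrelaxed method of [2] with small steps, the critical growth exponent is therefore $\theta=1$. We make no claim about the boundary case $\lambda(1+\theta)=2$.
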